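\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{geometry}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\var}{var}

\title{Attaining the infinite-horizon optimum of randomized unbiased estimators with a parameter-free adaptive algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The efficiency of the coupled sum estimator of Rhee and Glynn depends on the distribution of its truncation level. Zheng, Pan and Wang, and earlier Kahal\'e, expressed the optimal distribution through infinitely many second moments, which are unknown in applications. We prove a stable version of these representations, in which arbitrary errors in the moments enter the loss of efficiency quadratically. We then construct an unbiased algorithm whose only input is a budget $c$. Under a kurtosis bound and a weak decay condition, its product of variance and total simulation time converges to the infinite-horizon optimum. The rate is explicit, and a lower bound matches it locally at every model in the class. For a scheme of exact strong order $p>1/2$, it is $c^{-(2p-1)/(2p+1)}$. We also find the minimax rate when strong convergence in $L^q$ is the only assumption on the errors.
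\end{abstract}

\section{Introduction}

Expectations of functionals of stochastic differential equations (SDEs) are usually computed with a time-discrete scheme, and the resulting bias slows down Monte Carlo convergence. The multilevel method of Giles \cite{Gi} restores the canonical rate for schemes of sufficiently high strong order. McLeish \cite{M} and Rhee and Glynn \cite{RG} removed the bias altogether by stopping the multilevel series at a random level $N$. Following Glynn and Whitt \cite{GW}, one chooses the distribution of $N$ to minimize the product of variance and expected time. We denote the infimum of this product by $g^*$.

For the coupled sum estimator, the problem is specified by costs $t_n$ and variance coefficients $\beta_n$. Rhee and Glynn \cite{RG} solved its $m$-truncated version in $O(m^3)$ operations, and Cui et al.\ \cite{CLZZ} and Kahal\'e \cite{K} did so in $O(m)$. The main theorem of Zheng, Pan and Wang \cite[Theorem 4.1]{ZPW} treats the infinite horizon. It assumes that $t_n=2^n$, that all $\beta_n$ are positive, that $|\beta_n/\beta_{n+1}-4^p|<\epsilon$ for $n\geq m$, and that the last two entries of the $m$-truncated solution differ. The optimal probabilities $F_n^*=P(N\geq n)$ then agree with that solution up to level $m$ and continue by $F_{n+1}^*=F_n^*\sqrt{\beta_{n+1}/(2\beta_n)}$. Kahal\'e \cite[Theorem 3.1]{K} describes the optimum by a convex hull, without these restrictions.

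Both representations need the exact values of all the $\beta_n$. The algorithm of \cite{ZPW} therefore estimates a few of them and attaches a tail with ratio $2^{-p-1/2}$. This need not attain $g^*$, however accurate the estimates are. For example, if $\beta_n=r^{-n}$ with $4^p<r<4^p+\epsilon$, the algorithm stops at $m=1$, whereas the optimal ratio is $(2r)^{-1/2}$ at every level. The closest error analysis is that of He and Zheng \cite{HZ} for the single term estimator, whose distribution has no monotonicity constraint. They model the estimation errors as truncated normal variables and assume an asymptotic expansion of $\beta_n$ with known $p$. They report that only a preliminary discussion is available for sum estimators.

We show that $g^*$ can be attained from simulation output alone, and we determine how fast.
\begin{itemize}
\item Theorem \ref{stab} bounds the loss when the optimal distribution is computed from wrong parameters. The costs are arbitrary, the $\beta_n$ may be negative, and no ratio or separation condition is imposed.
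\item Theorem \ref{main} gives an unbiased algorithm that needs no $\beta_n$, $p$, $\epsilon$ or $m$. With all simulation charged, its time is $O(c)$ and its product of time and variance is $g^*+O(\Psi(c))$, where
\[
\Psi(c)=\min_{n\geq0}\left(2^n/c+c\,\eta_n\right),\qquad \eta_n=\sum_{l\geq n}\beta_l .
\]
Theorem \ref{lower} shows that this order is locally optimal at every model in the class.
\item Theorem \ref{general} gives the minimax rate under strong convergence in $L^q$ alone. Negative coefficients $\beta_n$ make this rate strictly slower.
\end{itemize}
The algorithms require moments of order higher than two, which are not needed when the $\beta_n$ are given. Theorem \ref{general} shows that strong convergence in $L^2$ is not enough for a uniform guarantee.

Several ingredients are borrowed. Vihola \cite{V} noted that the distribution may be updated between replications without creating bias. Learning an allocation while sampling was studied for finitely many strata by \'Etor\'e and Jourdain \cite{EJ} and Carpentier and Munos \cite{CM}, and for finitely many fidelities by Xu et al.\ \cite{XKKN}. We also use level sets as in isotonic regression \cite{BBBB}, medians of independent estimates \cite{NY}, and Le Cam's two-point method \cite{T}.

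Section 2 recalls the estimator and defines the loss of an adaptive scheme. Section 3 reviews the optimal distribution with known parameters. Section 4 contains the new results, Section 5 applies them to the Black--Scholes model, and Section 6 concludes.

\section{Randomized unbiased estimators}

Let $Y_n\to Y$ in $L^2$, and put $Y_{-1}=0$ and $\Delta_n=Y_n-Y_{n-1}$. We call the joint law of $(Y,Y_0,Y_1,\dots)$ a \emph{model}. Define
\[
R_0=Y-E(Y),\qquad R_n=Y-Y_{n-1}\quad(n\geq1),\qquad \eta_n=E(R_n^2).
\]
The coefficients of \cite{RG,ZPW} are $\beta_n=\eta_n-\eta_{n+1}$. Generating $Y_n$ costs $t_n>0$, and $T_k=\sum_{n<k}t_n$. Only simulation is charged.

A sequence $x=(x_n)_{n\geq0}$ is \emph{admissible} if it is positive, nonincreasing and tends to zero. We call it a \emph{distribution} if also $x_0=1$. For a nonnegative sequence $\theta$, and with $1/x_{-1}=0$, let
\[
V_\theta(x)=\sum_{n\geq0}\theta_n\Big(\frac1{x_n}-\frac1{x_{n-1}}\Big),\qquad
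C(x)=\sum_{n\geq0}t_nx_n,\qquad H_\theta(x)=V_\theta(x)+C(x).
\]
Given a distribution $F$, let $N$ be independent of $(Y_n)$ with $P(N\geq n)=F_n$. The coupled sum estimator is $Z=\sum_{n=0}^N\Delta_n/F_n$, and its expected cost is $C(F)$. The following form of \cite[Theorem 1]{RG} is taken from \cite[Theorem 2.1]{K}.

\begin{thm}\label{RGK}
If $V_\eta(F)<\infty$, then $E(Z)=E(Y)$ and $\var(Z)=V_\eta(F)$.
\end{thm}

The infinite-horizon problem is to minimize $g(F)=V_\eta(F)C(F)$ over distributions. Its infimum satisfies $g^*\geq t_0\eta_0$. We always assume that $\eta_0>0$ and $g^*<\infty$.

When $\eta$ is unknown, the cost of learning it must be included. An \emph{adaptive scheme} has access to independent copies of $(Y_n)$ and to independent randomness. It takes an almost surely finite number of steps, each chosen from the past observations and of one of two kinds:
\begin{itemize}
\item[(i)] observe one variable $Y_n$ of a new or old copy, at cost $t_n$;
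\item[(ii)] choose a weight $\alpha_i>0$ and a distribution $F^{(i)}$, and then generate a coupled sum estimator $Z_i$ from a new copy, observing and paying for $Y_0,\dots,Y_N$.
\end{itemize}
The weights must sum to one, and the output is $\widehat Z=\sum_i\alpha_iZ_i$. Prior estimation followed by independent replications is a special case. Let $\tau$ be the total cost, and $\tau_0$ the cost of the steps of kind (i). Then
\begin{equation}\label{scheme}
\var(\widehat Z)=E\sum_i\alpha_i^2V_\eta(F^{(i)}),\qquad E(\tau)=E(\tau_0)+E\sum_iC(F^{(i)}),
\end{equation}
and $E(\widehat Z)=E(Y)$, provided the right-hand sides are finite. Indeed, by Theorem \ref{RGK}, the variables $\alpha_i(Z_i-E(Y))$ are then the increments of an $L^2$-bounded martingale. We define the \emph{loss} by
\[
L=\sqrt{E(\tau)\var(\widehat Z)}-\sqrt{g^*},
\]
and put $L=\infty$ if one of the requirements above fails.

\section{Optimal distribution with known parameters}

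In this section the costs are arbitrary, subject to $T_k\to\infty$. For a nonnegative sequence $\theta$ tending to zero and $s>0$, let
\[
\phi_\theta(s)=\min_{k\geq0}\,(\theta_k+s^2T_k),\qquad I(\theta)=\int_0^\infty\phi_\theta(s)\frac{ds}{s^2}.
\]
Let $k_\theta(s)$ be the smallest minimizing index. It is nonincreasing in $s$ because $T_k$ is increasing.

Suppose that $\theta$ is positive. The condition $k_\theta(s)\leq n$ is closed in $s$, holds for large $s$ and fails for small $s$. Hence there is an admissible sequence $x(\theta)$ such that
\begin{equation}\label{defx}
k_\theta(s)\leq n\iff s\geq x_n(\theta).
\end{equation}
Geometrically, $-x_n(\theta)^2$ is the slope on $[T_n,T_{n+1}]$ of the lower convex hull of the points $(T_k,\theta_k)$. The optimality of these slopes is Kahal\'e's theorem \cite[Theorem 3.1]{K}. We derive it in the integral form that we need.

\begin{proposition}\label{level}
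For admissible $x$, let $\kappa_x(s)=\#\{n:x_n>s\}$. Then
\begin{equation}\label{layer}
H_\theta(x)=\int_0^\infty\big(\theta_{\kappa_x(s)}+s^2T_{\kappa_x(s)}\big)\frac{ds}{s^2}\ \geq\ I(\theta),
\end{equation}
with equality if $\theta$ is positive and $x=x(\theta)$. Moreover, $2\sqrt{g^*}=I(\eta)$. If $\eta$ is positive, then $x(\eta)/x_0(\eta)$ is optimal.
\end{proposition}
\begin{proof}
We have $\kappa_x=k$ on $[x_k,x_{k-1})$, and $T_{\kappa_x(s)}=\sum_nt_n1\{x_n>s\}$. Integration gives (\ref{layer}), and (\ref{defx}) gives the case of equality. Next,
\begin{equation}\label{scale}
\min_{\lambda>0}H_\eta(\lambda F)=\min_{\lambda>0}\big(V_\eta(F)/\lambda+\lambda C(F)\big)=2\sqrt{g(F)},
\end{equation}
so $2\sqrt{g^*}=\inf_xH_\eta(x)$. This settles the case of positive $\eta$.

If $\eta$ has a zero, then $k_\eta$ is bounded. Fix $x$ with $H_\eta(x)<\infty$. For small $\varepsilon$, the function equal to $\kappa_x$ on $(0,\varepsilon)$ and to $k_\eta$ on $[\varepsilon,\infty)$ is $\kappa_{x'}$ for an admissible $x'$. By (\ref{layer}), $H_\eta(x')\to I(\eta)$ as $\varepsilon\to0$.
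\end{proof}

\begin{remark}\label{finite}
Suppose that $a_n=(\theta_n-\theta_{n+1})/t_n$ is nonincreasing for $n\geq M$, and that $(\theta_i-\theta_M)/(T_M-T_i)\geq a_M$ for all $i<M$. The hull of the points with indices $0,\dots,M$, continued by the polygon through the later points, is then convex, so it is the full hull. Thus $x_n(\theta)$ is given by a finite hull for $n<M$ and equals $\sqrt{a_n}$ for $n\geq M$. Taking $\theta=\eta$ and $M=m+1$ gives \cite[Theorem 4.1]{ZPW}.
\end{remark}

\section{Optimal distribution with unknown parameters}

\subsection{Stability}

A small change of $\theta$ can merge or split the blocks on which $x(\theta)$ is constant, so $x(\theta)$ is not a smooth function of $\theta$. The loss is nevertheless of second order. The costs are still arbitrary, and we write $\underline t_0=t_0$ and $\underline t_k=\min(t_{k-1},t_k)$.

\begin{thm}\label{stab}
Let $\theta$ and $\hat\theta$ be positive sequences tending to zero, with $I(\theta)<\infty$. Put $e_k=\hat\theta_k-\theta_k$ and
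\[
z_k=\inf\{s:k_\theta(s)=k\text{ or }k_{\hat\theta}(s)=k\}\ \geq\ \min\{x_k(\theta),x_k(\hat\theta)\},
\]
where $\inf\emptyset=\infty$. Then
\begin{equation}\label{stabineq}
H_\theta(x(\hat\theta))-I(\theta)\leq\sum_{k\geq0}\min\left\{\frac{2|e_k|}{z_k},\ \frac{8e_k^2}{\underline t_kz_k^3}\right\}.
\end{equation}
In particular, if $\theta=\eta$ and $\widehat F=x(\hat\theta)/x_0(\hat\theta)$, then $\sqrt{g(\widehat F)}-\sqrt{g^*}$ is at most half of this sum.
\end{thm}
\begin{proof}
Let $r_k(s)=\theta_k+s^2T_k-\phi_\theta(s)\geq0$, and define $\hat r_k$ in the same way from $\hat\theta$. Write $i=k_\theta(s)$ and $j=k_{\hat\theta}(s)$. By (\ref{layer}), the left-hand side of (\ref{stabineq}) is the integral of $r_j(s)/s^2$, which vanishes where $i=j$. Also,
\[
r_j(s)+\hat r_i(s)=e_i-e_j .
\]
Assign each $s$ with $i\neq j$ to the index $k\in\{i,j\}$ with the larger $|e_k|$, taking $k=i$ in a tie. Let $S_k$ be the set assigned to $k$. On $S_k$ we have $s\geq z_k$, and both $r_j(s)$ and $\hat r_i(s)$ are at most $2|e_k|$. So $S_k$ contributes at most $2|e_k|\int_{S_k}s^{-2}ds\leq2|e_k|/z_k$.

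For the second bound, note that
\[
S_k\subseteq\{k_\theta\neq k,\ r_k\leq2|e_k|\}\cup\{k_{\hat\theta}\neq k,\ \hat r_k\leq2|e_k|\}.
\]
As a function of $\lambda=s^2$, $r_k$ is continuous and piecewise linear with slope $T_k-T_{k_\theta}$. This slope is at most $-\underline t_k$ on the interval $\{k_\theta>k\}$ and at least $\underline t_k$ on the interval $\{k_\theta<k\}$. In each interval, the set of $\lambda$ with $0\leq r_k\leq2|e_k|$ therefore has length at most $2|e_k|/\underline t_k$. The same holds for $\hat r_k$. Hence $\{s^2:s\in S_k\}$ has measure at most $8|e_k|/\underline t_k$. Since $ds/s^2=d\lambda/(2s^3)$, we obtain $\int_{S_k}s^{-2}ds\leq4|e_k|/(\underline t_kz_k^3)$, which proves (\ref{stabineq}). The last statement follows from (\ref{scale}).
\end{proof}

\subsection{An adaptive algorithm}

From now on $t_n=2^n$, as in \cite{ZPW}.

\begin{assumption}\label{A}
There are $p>1/2$ and $K\geq1$ such that $K^{-1}\leq\eta_0\leq K$ and, for all $0\leq k\leq l$,
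\[
\|R_k\|_4^2\leq K\eta_k,\qquad \eta_{k+1}\geq\eta_k/K,\qquad \eta_l\leq K4^{-p(l-k)}\eta_k .
\]
\end{assumption}

\begin{remark}
Apart from the kurtosis bound, Assumption \ref{A} follows from the ratio condition of \cite{ZPW} whenever $4^p-\epsilon>2$, with $p$ replaced by $\log_4(4^p-\epsilon)$. To see this, sum that condition over the tail. If $4^p-\epsilon<2$, the ratio condition admits $\beta_n=2^{-n}$, for which $g^*=\infty$. Assumption \ref{A} allows infinitely many negative $\beta_n$ and infinitely many ties $F^*_n=F^*_{n+1}$.
\end{remark}

The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on $p$ and $K$, and later on $q$. The same is true of $C_1,C_2,\dots$. Let
\[
y_k=\sqrt{\eta_k/2^k},\qquad w_k=\sqrt{2^k\eta_k},\qquad \psi_k=2^k/c+c\eta_k,\qquad u_i=2^{-i}(i+1)^{-4}.
\]
Thus $\Psi(c)=\min_k\psi_k$ and $w_k\leq\psi_k$. For $k\leq l$ we have $w_l\lesssim2^{-(p-1/2)(l-k)}w_k$.

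Algorithm \ref{algo} first finds the deepest level $m$ that is worth estimating. It then estimates $\eta_0,\dots,\eta_m$ up to constant factors, at a total cost of $O(2^m)$. All further accuracy comes from the replications that form the output. Since $p$ is unknown, the tail is filled in with the slowly decaying sequence $u_i$.

The crude estimates are produced, with new samples at every call, by
\[
\mathrm{Rough}(k)=2^{-k^2}+\sum_{i=0}^{k-1}2^{-i^2}\times\big(\text{mean of }\lceil2^{i/2}\rceil\text{ samples of }\Delta_{k-i}^2\big).
\]
One call costs $O(2^k)$. The accurate estimates are based on
\begin{equation}\label{zeta}
\zeta_k=\sum_{l=k}^{N}\frac{(Y_l-Y_{k-1})^2-(Y_{l-1}-Y_{k-1})^2}{F_l},
\end{equation}
which is zero if $N<k$ and needs no simulation beyond that of $Z$.

\begin{algorithm}[ht]
\caption{Parameter-free algorithm, with input $c=2^{J+1}-1$}
\label{algo}
\begin{algorithmic}[1]
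\State $m\leftarrow$ the first $k=0,1,\dots$ for which $\mathrm{Rough}(k)\leq2^k/c^2$
\State $\rho_k\leftarrow$ the median of $2(m-k)+19$ new calls of $\mathrm{Rough}(k)$, for $k\leq m$
\State $\Lambda_k\leftarrow m-k+1$ and $\hat\eta_k\leftarrow\rho_k$ for $k\leq m$; \ $\hat\eta_{m+i}\leftarrow\rho_mu_i$ for $i\geq1$
\For{$j=0:J$}
\State $x^j\leftarrow x(\hat\eta)$, \ $F^j\leftarrow x^j/x^j_0$
\State generate $\lceil2^jx_0^j\rceil$ independent replications with distribution $F^j$
\State $\bar Z_j,\bar\zeta_0,\dots,\bar\zeta_m\leftarrow$ the sample means of $Z,\zeta_0,\dots,\zeta_m$
\State $\hat\eta_k\leftarrow$ the point of $[\rho_k/\Lambda_k,\rho_k\Lambda_k]$ nearest to $\bar\zeta_k-1\{k=0\}\bar Z_j^2$, for $k\leq m$
\EndFor
\State \Return $\widehat Z=c^{-1}\sum_{j=0}^J2^j\bar Z_j$
\end{algorithmic}
\end{algorithm}

Line 5 is a finite computation. The sequence $u_i$ is convex and decreasing, so Remark \ref{finite} applies with the first $M>m$ such that $2\hat\eta_M\leq\min_{k\leq m}\hat\eta_k$.

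\begin{lemma}\label{det}
(a) Let $\theta$ be positive and $A\geq1$. If $\theta_l\leq A2^{k-l}\theta_k$ for all $l\geq k$, and $k_\theta(s)=k$, then $s^2\geq\theta_k/(8A2^k)$.

(b) Let Assumption \ref{A} hold and fix $m\geq0$. Put $\bar\eta_k=\eta_k$ for $k\leq m$, and $\bar\eta_{m+i}=\eta_{m+i}+\eta_mu_i$ for $i\geq1$. Then $\bar\eta_{m+i}\asymp\eta_mu_i$, and $\bar\eta_l\lesssim2^{k-l}\bar\eta_k$ for $k\leq l$. Moreover,
\begin{equation}\label{tail}
\int_0^{y_m}\min_{k>m}(\bar\eta_k+s^2T_k)\frac{ds}{s^2}\lesssim w_m,\qquad I(\bar\eta)-I(\eta)\lesssim w_m,\qquad I(\eta)\lesssim1 .
\end{equation}
\end{lemma}
\begin{proof}
For (a), choose $l$ with $2A\leq2^{l-k}<4A$. Then $\theta_k\leq\theta_l+s^22^l\leq\theta_k/2+4A2^ks^2$.

The first two claims of (b) follow from $4^{-pi}\lesssim u_i$ and $u_{i+1}\leq u_i/2$. Let $s_i=y_m2^{-i}(i+1)^{-2}$, and take $k=m+i$ on $[s_i,s_{i-1})$. This interval contributes at most $\bar\eta_{m+i}/s_i+2^{m+i}s_{i-1}\lesssim w_m/i^2$, which proves the first bound in (\ref{tail}). For the second, use also $\phi_{\bar\eta}-\phi_\eta\leq\eta_m$ on $[y_m,\infty)$ and $\eta_m/y_m=w_m$. For the third, take $m=0$ and use $\phi_\eta\leq\eta_0$ on $[y_0,\infty)$.
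\end{proof}

\begin{lemma}\label{rough}
Under Assumption \ref{A}, $\rho=\mathrm{Rough}(k)$ satisfies $E(\rho/\eta_k)+E(\eta_k/\rho)\lesssim1$.
\end{lemma}
\begin{proof}
For $l\geq1$ we have $\Delta_l=R_l-R_{l+1}$, so $\|\Delta_l\|_4^2\lesssim\eta_l$. Since $\eta_{k-i}\leq K^i\eta_k$ and $2^{-k^2}\lesssim K^{-k-1}\leq\eta_k$, we get $E(\rho)\lesssim\eta_k$.

Fix an integer $d\geq1$ with $K4^{-pd}\leq1/4$. Let $i\geq0$ with $i+d\leq k$, and put $h=k-i-d+1$. The sum $\sum_{l=h}^{k-i}\Delta_l=R_h-R_{h+d}$ has $L^2$ norm at least $\sqrt{\eta_h}/2$. So for some $l\in[h,k-i]$, the variable $X=\Delta_l^2$ satisfies
\[
E(X)\geq\frac{\eta_h}{4d^2}\geq\frac{\eta_k}{4Kd^2},\qquad E(X^2)\lesssim\eta_h^2 .
\]
By the Chernoff bound and $e^{-v}\leq1-v+v^2/2$ for $v\geq0$, a mean of $M$ copies of $X$ is below $E(X)/2$ with probability at most $\exp\{-M(EX)^2/(8EX^2)\}$. In $\rho$, this mean has $M\geq2^{i/2}$ and weight at least $2^{-(i+d)^2}$. Therefore
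\[
P\big(\eta_k/\rho>C_12^{(i+d)^2}\big)\leq\exp(-2^{i/2}/C_1).
\]
With $C_1\geq K^2$ this also holds for $i+d>k$, because $\rho\geq2^{-k^2}$ and $\eta_k\leq K^2$. The series $\sum_i2^{(i+d+1)^2}\exp(-2^{i/2}/C_1)$ converges, so $E(\eta_k/\rho)\lesssim1$.
\end{proof}

\begin{lemma}\label{start}
Let Assumption \ref{A} hold. In Algorithm \ref{algo}, put $\Gamma_k=\max(\rho_k/\eta_k,\eta_k/\rho_k)$ and $\Gamma=\max_{k\leq m}\Gamma_k$. Then $m$ is almost surely finite, and
\[
E(\psi_m)\lesssim\Psi(c),\qquad P(\Gamma_k>z\mid m)\leq(C_2/z)^{\Lambda_k+9}\quad(z>0),\qquad E(\Gamma^9\mid m)\lesssim1 .
\]
\end{lemma}
\begin{proof}
Lemma \ref{rough} and Markov's inequality give
\[
P(m>k)\lesssim c^2\eta_k/2^k,\qquad P(m=k)\lesssim2^k/(c^2\eta_k).
\]
The first bound shows that $m<\infty$, and that $\psi_kP(m=k)\lesssim c\eta_{k-1}$ for $k\geq1$. The second shows that $\psi_kP(m=k)\lesssim2^k/c$. For any $n$, use the latter for $k\leq n$ and the former for $k>n$. This gives $E(\psi_m)\lesssim\psi_n$.

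Given $m$, $\rho_k$ is the median of $2r-1$ independent calls, where $r=\Lambda_k+9$. If $\Gamma_k>z$, then at least $r$ calls differ from $\eta_k$ by a factor larger than $z$. Each does so with probability $O(1/z)$, and there are at most $4^r$ sets of $r$ calls. This proves the second claim. Summing over $k$ gives $P(\Gamma>z\mid m)\leq2(C_2/z)^{10}$ for $z\geq2C_2$, which proves the third.
\end{proof}

\begin{thm}\label{main}
Under Assumption \ref{A}, the output of Algorithm \ref{algo} is unbiased, $E(\tau)\lesssim c$, and $L\lesssim\Psi(c)$. Consequently,
\[
E(\tau)\var(\widehat Z)-g^*\lesssim\Psi(c)\lesssim c^{-(2p-1)/(2p+1)} .
\]
\end{thm}
\begin{proof}
The algorithm is an adaptive scheme with $\tau_0\lesssim2^m$. Since $V_\eta(F^j)=x_0^jV_\eta(x^j)$ and $C(F^j)=C(x^j)/x_0^j$, the expressions in (\ref{scheme}) satisfy
\begin{equation}\label{master}
c\var(\widehat Z)+\frac{E(\tau)}c\leq\sum_{j=0}^J\frac{2^j}cE\,H_\eta(x^j)+\frac1cE\Big(\tau_0+\sum_{j=0}^JC(F^j)\Big).
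\end{equation}
We shall bound the right-hand side by $I(\eta)+O(\Psi(c))$. This gives finiteness in (\ref{scheme}), and hence unbiasedness. It also gives $L\lesssim\Psi(c)$, because the left-hand side is at least $2(E(\tau)\var(\widehat Z))^{1/2}$. Choosing $2^n\asymp c^{2/(2p+1)}$ gives the bound on $\Psi$, and the other claims follow from $I(\eta)\lesssim1$.

In Steps 1 to 3 we condition on $m$ and $\rho_0,\dots,\rho_m$, and write $E_0$ for the conditional expectation. Take $\bar\eta$ from Lemma \ref{det}(b), and define $\bar y_k$ and $\bar w_k$ from $\bar\eta$ as $y_k$ and $w_k$ were defined from $\eta$. Put $\Lambda_k=1$ for $k>m$, and $Q_k=\Gamma\Lambda_k$.

\emph{Step 1: bounds valid at every stage.} The projection in line 8 ensures that
\[
\bar\eta_k/Q_k\lesssim\hat\eta_k\lesssim Q_k\bar\eta_k\qquad(k\geq0).
\]
As $Q_k$ is nonincreasing, $\hat\eta_l\lesssim Q_k^22^{k-l}\hat\eta_k$ for $k\leq l$. Let $z_k$ be as in Theorem \ref{stab}, for the pair $(\bar\eta,\hat\eta)$. Lemma \ref{det}(a), applied to both sequences, gives $z_k\gtrsim\bar y_k/Q_k^2$. By (\ref{defx}), $x_l^j\geq\min_{k\leq l}z_k$. For $k\leq l$ we have $\bar y_k\gtrsim2^{l-k}\bar y_l$ and $Q_k\leq(l-k+1)Q_l$. Hence
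\begin{equation}\label{floor}
x_l^j\gtrsim y_l/Q_l^2 .
\end{equation}
Let $X_{jk}$ be the $k$-th term of (\ref{stabineq}) for $\bar\eta$ and the sequence $\hat\eta$ that defines $x^j$. Since $\eta\leq\bar\eta$, Theorem \ref{stab} and (\ref{tail}) yield
\begin{equation}\label{stage}
H_\eta(x^j)-I(\eta)\lesssim w_m+\sum_kX_{jk},\qquad X_{jk}\leq\frac{2|e_k|}{z_k}\lesssim Q_k^3\bar w_k .
\end{equation}
In particular, $\sum_{k>m}X_{jk}\lesssim\Gamma^3w_m$. Also $C(x^j)\leq I(\hat\eta)\lesssim Q_0I(\bar\eta)\lesssim Q_0$, so $C(F^j)\lesssim Q_0^3$ by (\ref{floor}).

\emph{Step 2: estimation errors.} Adding a constant $a$ to all $Y_l$, $l\geq0$, changes $Z$ to $Z+a$ and $\zeta_0$ to $\zeta_0+2aZ+a^2$. It does not change $\zeta_k$ for $k\geq1$, so line 8 is unaffected. We may therefore assume $E(Y)=0$, and then $R_k=Y-Y_{k-1}$ for all $k\geq0$.

The $l$-th numerator in (\ref{zeta}) equals $(R_l-R_{l+1})(2R_k-R_l-R_{l+1})$, whose $L^2$ norm is $O(\sqrt{\eta_k\eta_l})$. Condition on everything before stage $j$. By (\ref{floor}), the $L^2$ norms of the terms of $\zeta_k$ sum to at most a constant times
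\[
\sum_{l\geq k}\sqrt{\eta_k\eta_l/F_l^j}\lesssim Q_k\sqrt{x_0^j\eta_k}\sum_{l\geq k}\sqrt{w_l}\lesssim Q_k\sqrt{x_0^j\eta_kw_k}.
\]
We may thus take expectations term by term, and the mean of $\zeta_k$ telescopes to $\eta_k$. Averaging over at least $2^jx_0^j$ replications gives
\[
E_0(\bar\zeta_k-\eta_k)^2\lesssim2^{-j}Q_k^2\eta_kw_k,\qquad E_0(\bar Z_j^2)\leq2^{-j}E_0\sum_l\frac{\eta_l}{x_l^j}\lesssim2^{-j}Q_0^2 .
\]
Suppose that $k\leq m$ and $\Gamma_k\leq\Lambda_k$. Then $\eta_k$ lies in the interval of line 8, so projection does not increase the error. For $k\geq1$, the new error satisfies $|e_k|\leq|\bar\zeta_k-\eta_k|$. For $k=0$, it satisfies both $|e_0|\leq|\bar\zeta_0-\eta_0|+\bar Z_j^2$ and $|e_0|\lesssim Q_0$, whence $e_0^2\lesssim(\bar\zeta_0-\eta_0)^2+Q_0\bar Z_j^2$. In both cases, $E_0(e_k^2)\lesssim2^{-j}Q_k^3\eta_kw_k$.

Since $\eta_kw_k=4^ky_k^3$, the quadratic bound in (\ref{stabineq}) gives $E_0(X_{j+1,k})\lesssim Q_k^92^{k-j}$. At stage $0$, we use (\ref{stage}) and $w_k\lesssim1\leq2^k$. Altogether, for all $j$ and all $k\leq m$,
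\begin{equation}\label{term}
E_0(X_{jk})\lesssim Q_k^9\min(w_k,2^{k-j})+Q_k^3w_k1\{\Gamma_k>\Lambda_k\}.
\end{equation}

\emph{Step 3: summation over the stages.} For $k\leq m$ we have $y_k\leq(2K)^{(m-k)/2}y_m$. Therefore
\[
\sum_{j=0}^J\frac{2^j}c\min(w_k,2^{k-j})=\frac{2^k}c\sum_{j=0}^J\min(2^jy_k,1)\lesssim\frac{2^k}c\big(1+\log^+(cy_k)\big)\lesssim\frac{2^k}c\Lambda_k(1+cy_m).
\]
Similarly, $J+1\lesssim1+\log^+(cy_0)\lesssim\Lambda_0(1+cy_m)$. Note that $\sum_{k\leq m}2^k\Lambda_k^{10}\lesssim2^m$ and $2^m(1+cy_m)/c\leq2\psi_m$. By Step 1 and (\ref{term}), the conditional version of the right-hand side of (\ref{master}) exceeds $I(\eta)$ by at most a constant times
\[
\Gamma^9\psi_m+\sum_{k\leq m}\Gamma^3\Lambda_k^3w_k1\{\Gamma_k>\Lambda_k\}.
\]

\emph{Step 4: removing the conditioning.} We have $w_k\leq K^{\Lambda_k/2}w_m$ for $k\leq m$. By Lemma \ref{start} and the Cauchy--Schwarz inequality, the expectation of the last display given $m$ is at most a constant times
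\[
\psi_m+w_m\sum_{r\geq1}r^3K^{r/2}(C_2/r)^{(r+9)/2}\lesssim\psi_m .
\]
Finally, $E(\psi_m)\lesssim\Psi(c)$ by Lemma \ref{start}.
\end{proof}

\subsection{A matching lower bound}

The lower bound rests on the fact that an efficient scheme rarely looks at deep levels. Write $\ell(F)=\sqrt{g(F)}-\sqrt{g^*}\geq0$. The next lemma does not use Assumption \ref{A}.

\begin{lemma}\label{look}
For every admissible $x$ and every $n$,
\begin{equation}\label{excess}
H_\eta(x)-I(\eta)\geq2^nx_n-2w_n .
\end{equation}
Every adaptive scheme with $L<\infty$ satisfies $L\geq E\sum_i\alpha_i\ell(F^{(i)})$. Let $O_n$ be the expected number of copies in which it observes a variable of level at least $n$. If $E(\tau)\leq c$ and $\eta_0\geq1/K$, then
\[
O_n\leq2\sqrt K\,c\,2^{-n}(L+w_n).
\]
\end{lemma}
\begin{proof}
For $s<x_n$ we have $\kappa_x(s)>n$, so the integrand in (\ref{layer}) exceeds $\phi_\eta(s)/s^2$ by at least $2^n-\eta_n/s^2$. If $x_n>y_n$, integration over $(y_n,x_n)$ gives (\ref{excess}). Otherwise (\ref{excess}) is trivial.

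Put $\mu=(\var(\widehat Z)/E(\tau))^{1/2}$ and $x^{(i)}=\mu F^{(i)}/\alpha_i$. By (\ref{scheme}) and $\sum_i\alpha_i=1$,
\[
2L=\frac{\var(\widehat Z)}\mu+\mu E(\tau)-I(\eta)=\mu E(\tau_0)+E\sum_i\alpha_i\big(H_\eta(x^{(i)})-I(\eta)\big).
\]
Together with (\ref{scale}), this gives $L\geq E\sum_i\alpha_i\ell(F^{(i)})\geq0$. Together with (\ref{excess}), it gives
\[
2L+2w_n\geq\mu\Big(E(\tau_0)+2^nE\sum_iF_n^{(i)}\Big)\geq\mu2^nO_n .
\]
Since $L\geq0$, we have $\mu\geq\sqrt{g^*}/E(\tau)\geq1/(\sqrt Kc)$, and the last claim follows.
\end{proof}

Consider two models $\mathcal P$ and $\mathcal P'$, and mark the quantities of the second by primes. Couple their copies, and run a scheme on both with the same internal randomness. Let $\mathcal E$ be the event that every variable observed under $\mathcal P$ has the same value under $\mathcal P'$. On $\mathcal E$, both runs choose the same weights and distributions. Lemma \ref{look} therefore implies
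\begin{equation}\label{twopoint}
L+L'\geq P(\mathcal E)\inf_F\big(\ell(F)+\ell'(F)\big).
\end{equation}

\begin{thm}\label{lower}
Given $p$ and $K$, there are $K'$ and $c_0$ with the following property. For every model $\mathcal P$ satisfying Assumption \ref{A} and every $c\geq c_0$, there is a model $\mathcal P'$ satisfying it with constants $(p,K')$, such that $\eta_k'\asymp\eta_k$ for all $k$, and every adaptive scheme with $E(\tau)\leq c$ under $\mathcal P$ has
\[
\max(L,L')\gtrsim\Psi(c).
\]
\end{thm}
\begin{proof}
Let $c\geq1$, and let $n$ be the first index with $cy_n\leq1/(8\sqrt K)$. Then $n\geq1$, and $cy_n\asymp1$ because $y_n\geq y_{n-1}/\sqrt{2K}$. Hence
\[
\Psi(c)\leq\psi_n=w_n\big(cy_n+1/(cy_n)\big)\lesssim w_n .
\]
As $c\to\infty$, we have $n\to\infty$ and $w_n\to0$, uniformly in $\mathcal P$.

Let $A\geq1$ be a constant to be chosen, and let $\xi$ be an independent symmetric sign. Define $\mathcal P'$ by adding $A\sqrt{\eta_n}\,\xi$ to $Y$ and to every $Y_l$ with $l\geq n$. Then
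\[
\eta_k\leq\eta_k'=\eta_k+A^2\eta_n1\{k\leq n\}\leq(1+KA^2)\eta_k ,
\]
and Assumption \ref{A} holds with some $K'$ depending only on $K$ and $A$.

We claim that $I(\eta')-I(\eta)\leq2C_3Aw_n$, with $C_3$ independent of $A$. On $[Ay_n,\infty)$, use $\phi_{\eta'}-\phi_\eta\leq A^2\eta_n$. On $[y_n,Ay_n]$, use $\phi_{\eta'}(s)\leq\eta_{n+1}+2^{n+1}s^2$. On $(0,y_n)$, use the first bound in (\ref{tail}) with $m=n$. Each range contributes $O(Aw_n)$. Thus $\sqrt{g'^*}\leq\sqrt{g^*}+C_3Aw_n$.

Now let $\ell(F)\leq w_n$, and let $x=\lambda F$ attain the minimum in (\ref{scale}). Then $C(x)=\sqrt{g(F)}$, and (\ref{excess}) gives $x_n\leq4y_n$. Since $V_{\eta'}(x)=V_\eta(x)+A^2\eta_n/x_n$,
\[
g'(F)=g(F)+\frac{A^2\eta_n\sqrt{g(F)}}{x_n}\geq g^*+\frac{A^2w_n\sqrt{g^*}}4 .
\]
Fix $A$ with $A^2/12\geq C_3A+1$. Then choose $c_0$ so that $A^2w_n\leq K^{-1/2}\leq\sqrt{g^*}$. As $\sqrt{1+v}\geq1+v/3$ on $[0,3]$, we get $\sqrt{g'(F)}\geq\sqrt{g^*}+A^2w_n/12$, and so $\ell'(F)\geq w_n$. Hence $\ell(F)+\ell'(F)\geq w_n$ for every $F$.

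If $L\geq w_n$, there is nothing more to prove. Otherwise, Lemma \ref{look} gives $O_n\leq4\sqrt Kcy_n\leq1/2$. The two models agree below level $n$, so $P(\mathcal E)\geq1/2$, and (\ref{twopoint}) gives $L+L'\geq w_n/2$.
\end{proof}

Multiplying $c$ by a constant changes $\Psi(c)$ by at most a constant factor. Theorems \ref{main} and \ref{lower} therefore match.

\subsection{Strong convergence alone}

The standard theory of time-discrete schemes gives upper bounds on the errors, but no lower bounds. We now assume only such upper bounds, so that the $\eta_n$ may vanish or oscillate below them in any way.

\begin{assumption}\label{B}
For given $p>1/2$, $2\leq q<\infty$ and $K\geq4^{p+1}$, we have $\eta_0\geq1/K$ and $\|R_n\|_q^2\leq K4^{-pn}$ for all $n$.
\end{assumption}

\begin{thm}\label{general}
Let $\chi=(1-2/q)(2p-1)/(4p)$ and $c\geq1$.

(a) There is an adaptive scheme, depending only on $p,q,K$ and $c$, such that $E(\tau)\lesssim c$ and $L\lesssim c^{-\chi/(1+\chi)}$ for every model satisfying Assumption \ref{B}.

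(b) Every adaptive scheme with $E(\tau)\leq c$ on all these models has $L\gtrsim c^{-\chi/(1+\chi)}$ on one of them. In particular, the worst-case loss does not tend to zero when $q=2$.
\end{thm}
\begin{proof}
Put $\gamma=(2p+1)/(4p)\in(1/2,1)$, so that $\chi=(1-2/q)(1-\gamma)$. Suppose that $\theta_k\leq K4^{-pk}$ for all $k$. Taking $2^k\asymp s^{-2/(2p+1)}$ for $s\leq1$, and $k=0$ otherwise, gives the first bound below. The second follows by splitting the integral at $\delta^\gamma$:
\begin{equation}\label{env}
\phi_\theta(s)\lesssim s^{1/\gamma},\qquad\int_0^\infty\min(\delta,s^{1/\gamma})\frac{ds}{s^2}\lesssim\delta^{1-\gamma}.
\end{equation}

(a) Let $b=c^{1/(1+\chi)}$, and for $l\geq0$ put
\[
M_l=\lceil b\,2^{-(p+1/2)l}\rceil,\qquad h_l=2^{-pl}M_l^{1/q},\qquad d_l=h_l^2/M_l .
\]
Then $d_l\leq4^{-pl}$, $d_0\asymp b^{-(1-2/q)}$, and $d_l\lesssim2^{-(p-1/2)(l-k)}d_k$ for $k\leq l$. Let $m$ be the first index with $M_m=1$. For $1\leq k\leq m$, define
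\[
G_{k-1}=0,\qquad G_l=(|Y_l-Y_{k-1}|-h_l)_+^2\quad(k\leq l\leq m).
\]
Let $\tilde\eta_k$ be the sum over $l=k,\dots,m$ of the means of $M_l$ samples of $G_l-G_{l-1}$. For $k=0$, do the same with the difference of two independent copies divided by $\sqrt2$. The limit of this difference has second moment $\eta_0$, and its errors obey the same bounds up to a constant. The samples of level $l$ are shared by all $k$, so the cost is $O(\sum_{l\leq m}2^lM_l)=O(b)$. We claim that
\begin{equation}\label{noise}
E|\tilde\eta_k-\eta_k|\lesssim\sqrt{d_k\eta_k}+d_k .
\end{equation}

If $|X|\leq X_1+X_2$ with $X_1,X_2\geq0$, then $X$ splits into two parts dominated by $X_1$ and $X_2$. So a mean of $M$ copies of $X$ has mean absolute deviation at most $\|X_1\|_2/\sqrt M+2E(X_2)$. Let $W_l=(|R_{l+1}|-h_l)_+$, for which $E(W_l^2)\leq h_l^{2-q}E|R_{l+1}|^q\lesssim d_l$. For $l\geq k$ we have $|\sqrt{G_l}-|R_k||\leq2h_l+W_l$ and $\sqrt{G_l}\leq|R_k|+W_l$. Hence
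\[
|G_l-R_k^2|\leq2h_l(2|R_k|+W_l)+W_l(2|R_k|+W_l).
\]
A mean of $M_l$ or $M_{l+1}\asymp M_l$ copies of $G_l-R_k^2$ therefore has mean absolute deviation $O(\sqrt{d_l\eta_k}+d_l)$. Since $M_m=1$, the bias $E(G_m)-\eta_k$ obeys this bound with $l=m$. Finally,
\[
|G_{k-1}-R_k^2|\leq h_k|R_k|+(|R_k|-h_k)_+|R_k|,
\]
so a mean of $M_k$ copies of $G_{k-1}-R_k^2$ obeys it with $l=k$. Summing over $l$ proves (\ref{noise}).

For $k\leq m$, let $\hat\eta_k$ be the median of five independent versions of $\tilde\eta_k$, projected onto $[d_k,K4^{-pk}]$. For $k>m$, let $\hat\eta_k=d_k=4^{-pk}$. Put $\theta_k=\max(\eta_k,d_k)$, which is the projection of $\eta_k$ onto the same interval, and $e_k=\hat\eta_k-\theta_k$. The error of the median exceeds $z$ with probability at most $10(E|\tilde\eta_k-\eta_k|/z)^3$. So $E(e_k^2)\lesssim d_k\theta_k$, and this is also true for $k>m$.

By (\ref{env}), the numbers $z_k$ of Theorem \ref{stab} satisfy $z_k\gtrsim\min(\theta_k,\hat\eta_k)^\gamma$. Either $\hat\eta_k\geq\theta_k/2$ or $|e_k|\geq\theta_k/2$. Using $\gamma>1/2$ and $\theta_k\geq d_k$, we get
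\[
E\frac{|e_k|}{z_k}\lesssim\frac{E|e_k|}{\theta_k^\gamma}+\frac{E(e_k^2)}{\theta_kd_k^\gamma}\lesssim d_k^{1-\gamma}.
\]
Also, $I(\theta)-I(\eta)\lesssim d_0^{1-\gamma}$ by (\ref{env}). With $x=x(\hat\eta)$, Theorem \ref{stab} and $H_\eta\leq H_\theta$ give
\[
E\,H_\eta(x)-I(\eta)\lesssim d_0^{1-\gamma}\asymp b^{-\chi}.
\]
The scheme returns the mean of $\lceil cx_0\rceil$ replications with distribution $F=x/x_0$. Here $C(x)\leq I(\hat\eta)\lesssim1$ and $x_0\gtrsim d_0^\gamma\gtrsim1/b$, so $C(F)\lesssim b$. As in (\ref{master}),
\[
c\var(\widehat Z)+E(\tau)/c\leq I(\eta)+O(b^{-\chi}+b/c),
\]
which proves (a).

(b) Let $\xi,\xi_0,\xi_1,\dots$ be independent symmetric signs. Under $\mathcal P$, let
\[
Y=Y_0=\xi_0,\qquad Y_n=\xi_0+2^{-p(n+1)}\xi_n\quad(n\geq1).
\]
Then $\eta_0=1$, $\eta_1=0$ and $\eta_k=4^{-pk}$ for $k\geq2$. Hence $\phi_\eta(s)=\min(1,s^2)$ and $g^*=1$. Put $\omega=c^{-1/(1+\chi)}$ and $\delta=\omega^{1-2/q}$, and let $U$ be an independent Bernoulli variable with mean $\omega$. Define $\mathcal P'$ by adding $\omega^{-1/q}U\xi$ to $Y$ and to all $Y_n$ with $n\geq1$. This increases $\eta_0$ and $\eta_1$ by $\delta$ and leaves the other $\eta_k$ unchanged. Both models satisfy Assumption \ref{B}.

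By (\ref{env}), $g'^*\leq1+C_4\delta^{1-\gamma}$, whereas $g'(F)\geq V_{\eta'}(F)\geq1+\delta/F_1$. Under $\mathcal P$, we have $V_\eta(F),C(F)\geq1$, so $g(F)-1\geq H_\eta(F)-2$. For $s<F_1$ we have $k=\kappa_F(s)\geq2$, and
\[
\eta_k+s^2T_k-\phi_\eta(s)\geq4^{-pk}+s^22^{k-1}\geq\tfrac12(4^{-pk})^{\frac1{2p+1}}(s^22^k)^{\frac{2p}{2p+1}}=\tfrac12s^{1/\gamma}.
\]
Thus $g(F)-1\gtrsim F_1^{1/\gamma-1}$ by (\ref{layer}). If $F_1\leq\delta^\gamma/(C_4+1)$, then $g'(F)-g'^*\geq\delta^{1-\gamma}$. Otherwise $g(F)-g^*\gtrsim\delta^{1-\gamma}$. In either case, $\ell(F)+\ell'(F)\gtrsim\delta^{1-\gamma}=\omega^\chi$.

We may suppose that $L\leq\omega^\chi/(2\sqrt K)$. The variables $U$ are independent of the run under $\mathcal P$, and $w_1=0$. So Lemma \ref{look} gives $1-P(\mathcal E)\leq\omega O_1\leq\omega\sqrt KcL\leq1/2$. By (\ref{twopoint}), $L+L'\gtrsim\omega^\chi=c^{-\chi/(1+\chi)}$.
\end{proof}

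\section{Black--Scholes model}

In \cite{ZPW}, the ratio condition is checked numerically on the first few levels. For their first example, Assumption \ref{A} can be proved. Let $dS=rS\,dt+\sigma S\,dB$ with $\sigma>0$ and $S(0)>0$, and let $Y=e^{-rT}(S(T)-1)^+$. Let $Y_n$ be the same payoff of the Milstein approximation $S_h(T)$ with step $h=T/2^n$.

\begin{proposition}
In this model $\eta_n\asymp4^{-n}$, with constants depending on the model, and Assumption \ref{A} holds with $p=1$. Hence $\Psi(c)\asymp c^{-1/3}$.
\end{proposition}
\begin{proof}
For linear coefficients, $\|S_h(T)-S(T)\|_q=O(h)$ for every finite $q$; see \cite{KP,KN}. So $\|R_n\|_4=O(2^{-n})$. Every $\eta_n$ is positive, since $Y$ is not constant and a polynomial in the Brownian increments cannot equal $S(T)$ on an open set. It remains to show that $\liminf4^n\eta_n>0$.

Let $D_j$ be the Brownian increments and $\nu=r-\sigma^2/2$. With probability tending to one, all $|D_j|\leq h^{1/4}$. On this event, Taylor expansion gives
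\[
\log\big(1+\nu h+\sigma D_j+\tfrac12\sigma^2D_j^2\big)-\nu h-\sigma D_j=-\nu\sigma hD_j-\tfrac16\sigma^3D_j^3+O(h^2+D_j^4).
\]
The remainders, set to zero when $|D_j|>h^{1/4}$, are independent with means $O(h^2)$ and variances $O(h^4)$. With $G_h=h^{-1}\sum_j(D_j^3-3hD_j)$, it follows that
\[
h^{-1}\log\frac{S_h(T)}{S(T)}=-\frac{\sigma^3}6G_h-r\sigma B(T)+a_h+o_P(1),
\]
where $a_h$ is deterministic and bounded. By the central limit theorem, $(G_h,B(T))$ converges in law to $(G,B(T))$, where $G\sim N(0,6T)$ is independent of $B(T)$. Along any subsequence with $a_h\to a$, the variable $(Y_n-Y)/h$ therefore converges in law to
\[
e^{-rT}S(T)1\{S(T)>1\}\big(-\sigma^3G/6-r\sigma B(T)+a\big).
\]
Its second moment is at least $e^{-2rT}(\sigma^6T/6)E[S(T)^21\{S(T)>1\}]>0$, whatever $a$ is. Fatou's lemma completes the proof.
\end{proof}

\section{Conclusion}

The known representations of the optimal distribution with an infinite horizon take infinitely many exact moments as input. We have shown that the optimum is stable under errors in these moments. Under Assumption \ref{A}, an unbiased algorithm with no model parameters approaches it at the locally optimal rate $\Psi(c)$, with all simulation charged. Under strong convergence in $L^q$ alone, the minimax rate is $c^{-\chi/(1+\chi)}$.

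The bounds are sharp in order only. We have not optimized the constants or tested the algorithm numerically. The lower bounds concern weighted averages of coupled sum estimators, and do not cover further variance reduction such as the stratification of \cite{V}.

\end{document}
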